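\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\off}{off}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\uc}{\underline{c}}
\newcommand{\oc}{\overline{c}}

\begin{document}

\title{\textbf{Adaptive Posterior Contraction for Dirichlet Process Spike-and-Slab Factor Models with Unequal Idiosyncratic Variances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the factor model of Bhattacharya and Bhattacharya (2026), in which a Dirichlet process with a spike-and-slab base measure clusters $M$ candidate loading columns. Those authors obtained the contraction rate $\sqrt{Ms_0\log n/n}$ for a truncated prior that uses the true column sparsity $s_0$. They assumed $M=O(\log n)$, dimension $p=O(Ms_0)$, and true loadings of order $(Ms_0)^{-1/2}$. We remove these restrictions. For the untruncated prior, with a spike mass depending only on $p$, the off-diagonal Frobenius error and the operator norm error contract at rate $\sqrt{\{d_0\log(np)+\log M\}/n}$, where $d_0$ is the unknown number of non-zero loadings. Errors are measured relative to the true covariance, and the loadings may grow polynomially. The full Frobenius error has an additional term $\sqrt{p/n}$. All $p$ idiosyncratic variances are unknown, and $p$ may be far larger than $n$. Both Frobenius rates are minimax in the usual high-dimensional regime, and they extend to an oracle inequality. For the original truncated prior we improve the rate to $\sqrt{q_0s_0\log n/n}$, where $q_0$ is the true number of factors, and show that this rate is attained. Finally, we disprove the overfitting conjecture of the same paper: for an explicit truth of rank four, the posterior probability of a larger rank tends to one.
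\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A Gaussian factor model explains the dependence among $p$ variables by a few latent scores. The centred observations are
\begin{equation}
\label{eq:model}
Y_k=FX_k+U_k,\qquad X_k\sim\N_M(0,\Lambda),\quad U_k\sim\N_p(0,\Psi),\qquad k=1,\dots,n,
\end{equation}
where $F\in\R^{p\times M}$, $\Lambda=\diag(\lambda_1,\dots,\lambda_M)$, $\Psi=\diag(\psi_1,\dots,\psi_p)$, and all scores and errors are independent. We ask how fast the posterior of $\Sigma=F\Lambda F^\top+\Psi$ concentrates when the true loading matrix $F_0$ is sparse.

\citet{bb2026} draw the columns of $F$ from a P\'olya urn with a spike-and-slab base measure. Their main theorem gives the Frobenius rate $\sqrt{Ms_0\log n/n}$. This rate charges for every candidate column, including those absent from the truth. It applies only when $p\log n=o(n)$, and only to a truncated prior built from the true sparsity $s_0$. Other contraction theorems for sparse factor models allow $p\gg n$, but take $\Psi$ to be a multiple of the identity \citep{pati2014,gao2015,han2021,ohn2022,ohn2024}. Unequal variances pose a real difficulty. With $p\gg n$ unknown variances, the sampling density cannot be estimated consistently in Hellinger distance, so the theorem of \citet{ghosal2000} gives no information.

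In this article we prove a contraction theorem that avoids this difficulty, and draw two conclusions for the Dirichlet process model. First, the untruncated prior adapts to the sparsity and to the number of factors, and the unknown variances do not affect the rate for the off-diagonal part of $\Sigma$ (Theorem~\ref{thm:main}). The dictionary size enters the squared rate only through an additive term $(\log M)/n$. No identifiability, eigengap or minimum signal condition is needed. Second, for the truncated prior of \citet{bb2026}, the factor $M$ in the rate can be replaced by $q_0$ (Theorem~\ref{thm:truncated}). We give lower bounds for both results.

The proof cancels from the posterior all variables on which neither $F$ nor $F_0$ loads. Each variable on which only $F$ loads then leaves a factor of order $\sqrt n$. We recover this factor by integrating over the variance of that variable, using Newton's theorem on spherical averages.

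We also settle the conjecture of \citet{bb2026} that the posterior does not overestimate the rank. It is false even in fixed dimension with $\Psi$ known, because the sparsest factorisation of a matrix can have more columns than its rank (Theorem~\ref{thm:overfit}).

Section~\ref{sec:related} compares our results with earlier work, and Section~\ref{sec:model} describes the prior. Section~\ref{sec:theory} states and proves the contraction theorems. Section~\ref{sec:optimal} treats optimality, Section~\ref{sec:rank} treats the rank, and Section~\ref{sec:discussion} discusses what remains open.

\section{Related Work and Comparison with Existing Rates}
\label{sec:related}

Write $d_0$ for the number of non-zero entries of $F_0$ and $S_0$ for the set of its non-zero rows. Then $d_0\le q_0s_0$ and $d_0\le q_0|S_0|$.

\subsection{Equal Idiosyncratic Variances}

For bounded $\|\Sigma_0\|_2$, \citet{pati2014} obtain the operator norm rate $\sqrt{q_0^3s_0\log p\log n/n}$. \citet{gao2015} obtain $\sqrt{q_0s_0\log p/n}$ in sparse principal component analysis, with $\Psi=I$ and orthogonal columns. \citet{han2021} obtains this rate adaptively in Frobenius norm, with $\Psi=I$ and loadings of bounded operator norm. \citet{ohn2022} and \citet{ohn2024} design priors that also recover the number of factors. The latter paper allows an unknown common variance and growing eigenvalues, and proves the operator norm rate $\|\Sigma_0\|_2\sqrt{q_0|S_0|\log(p\vee n)/n}$. It describes a sampler for unequal variances, but its theorems assume equal ones.

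The theorems of \citet{han2021} and \citet{ohn2024} are the closest to Theorem~\ref{thm:main}. We reach the rate of the former, when $p$ is at least a power of $n$, with $p$ unknown variances in place of known ones. Relative to the latter, we also replace $q_0|S_0|$ by $d_0$, which is $q_0$ times smaller when the factors have disjoint supports.

\subsection{Unequal Idiosyncratic Variances}

\citet{chandra2023} prove contraction with a general diagonal $\Psi$ in a multi-study factor model. Their conditions (C5) and (D1) together imply $p=o(n)$. Theorem~7.10 of \citet{bb2026} requires $p\log n=o(n)$. We know of no earlier posterior contraction theorem for sparse loadings with an unknown diagonal $\Psi$ and $p\gg n$.

\subsection{Origins of the Techniques}

The scheme of prior mass, sieves and tests is that of \citet{ghosal2000}. Controlling the posterior dimension through exponential prior tails follows \citet{castillo2012}. Lemma~\ref{lem:net} combines the sign pattern bound of \citet{warren1968} with the packing argument of \citet{dudley1978}, and we claim no novelty for it. The oracle inequality is in the spirit of \citet{han2021}. Lower bounds on posterior rates through small prior mass go back to \citet{castillo2008}. The comparison of small-ball exponents in Section~\ref{sec:rank} is the principle behind singular learning theory \citep{watanabe2009}, which \citet{drton2025} apply to factor analysis.

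\subsection{Summary of the Comparison}

Table~\ref{tab:related} lists the rates for bounded $\|\Sigma_0\|_2$.

\begin{table}[htbp]
\centering
\footnotesize
\caption{Posterior contraction rates for sparse factor models.}
\label{tab:related}
\begin{tabular}{llcll}
\hline
Result & $\Psi$ & $p\gg n$ & Loss & $n\times(\text{rate})^2$\\
\hline
\citet{han2021} & $I$ & Yes & Frobenius & $q_0s_0\log p$\\
\citet{ohn2024} & $\psi I$ & Yes & Operator & $q_0|S_0|\log(np)$\\
\citet{bb2026} & Diagonal & No & Frobenius & $Ms_0\log n$\\
Theorem~\ref{thm:truncated} & Diagonal & No & Frobenius & $q_0s_0\log n$\\
Theorem~\ref{thm:main} & Diagonal & Yes & Off-diagonal, operator & $d_0\log(np)+\log M$\\
\hline
\end{tabular}
\end{table}

\section{The Factor Model and Its Prior}
\label{sec:model}

\subsection{The P\'olya Urn and the Merged Loadings}

The prior partitions $\{1,\dots,M\}$ into clusters $C_1,\dots,C_K$, listed in order of first appearance, with probability
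\begin{equation}
\label{eq:eppf}
\frac{\alpha^K\prod_{j=1}^K(|C_j|-1)!}{\alpha(\alpha+1)\cdots(\alpha+M-1)}.
\end{equation}
All columns in $C_j$ equal an atom $f_j^*$. The atoms are independent draws from
\[
G_0=\{\pi_0\delta_0+(1-\pi_0)\,\mathrm{Slab}\}^{\otimes p}.
\]
The $\lambda_i$ are i.i.d.\ and independent of $F$. Let $H$ be the matrix whose columns are the non-zero vectors among $(\sum_{i\in C_j}\lambda_i)^{1/2}f_j^*$, $j\le K$. Then $\Sigma=HH^\top+\Psi$.

\begin{lemma}[Two bounds for the urn]
\label{lem:urn}
(i) For $\zeta\ge1$, $\E\zeta^K\le\zeta(eM)^{\alpha\zeta}$.

(ii) Let $0\le q\le M$, and let $V_1,\dots,V_q\subset\R^p\setminus\{0\}$ be measurable. The probability that $H$ has $q$ columns, the $j$th lying in $V_j$, is at least
\[
\frac{(\alpha\wedge1)^q}{q!}\,(eM)^{-\alpha}\,\pi_0^p\prod_{j=1}^q\Pr(\sqrt{\lambda_1}\,f_1^*\in V_j).
\]
\end{lemma}

\begin{proof}
We use $\prod_{i=1}^{M-1}(1+v/i)\le(eM)^v$ for $v>0$. The count $K$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i)$, $0\le i<M$. Hence $\E\zeta^K\le\zeta\prod_{i=1}^{M-1}(1+\alpha\zeta/i)$, which gives (i).

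For (ii) with $q<M$, choose $q$ indices to be singletons with scaled atoms in $V_1,\dots,V_q$. Put the other indices in one cluster with atom zero. The $\binom Mq$ choices give disjoint events, and by \eqref{eq:eppf} their partition probabilities sum to
\[
\frac{\alpha^q}{q!}\,\frac{M}{M-q}\prod_{i=1}^{M-1}\frac{i}{\alpha+i}.
\]
For $q=M$, the partition into singletons has probability $\frac{\alpha^{q-1}}{(q-1)!}\prod_{i=1}^{M-1}\frac{i}{\alpha+i}$.
\end{proof}

\subsection{The Complexity of a Loading Matrix}

Let $S(H)$ be the set of non-zero rows of $H$, and let $\|\cdot\|_0$ count non-zero entries. Put
\[
\ell(k)=k\log(ep/k),\qquad \ell(0)=0,\qquad \kappa(H)=\sum_j\ell(\|H_{\cdot j}\|_0).
\]
On $[0,p]$ the function $\ell$ is increasing and concave, with $k\le\ell(k)\le p$. It is therefore subadditive, and
\begin{equation}
\label{eq:kappa}
|S(H)|\le\ell(|S(H)|)\le\kappa(H),\qquad \|H\|_0\le\kappa(H).
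\end{equation}
Since $\binom pk\le e^{\ell(k)}$, we also have
\begin{equation}
\label{eq:kraft}
\sum_{\emptyset\ne T\subseteq\{1,\dots,p\}}e^{-2\ell(|T|)}\le\sum_{k\ge1}e^{-k}<\frac23.
\end{equation}

\section{Posterior Contraction Rates}
\label{sec:theory}

\subsection{True Values and Loss Functions}

Let $n\ge3$ and $p\ge2$. Under $P_0$, the data $Y=(Y_1,\dots,Y_n)$ are i.i.d.\ $\N_p(0,\Sigma_0)$. Write $\|A\|_{\Sigma_0}=\|\Sigma_0^{-1/2}A\Sigma_0^{-1/2}\|_F$, and define
\[
\rho_F=\|\Sigma-\Sigma_0\|_{\Sigma_0},\qquad
\rho_{\off}=\min_{D\text{ diagonal}}\|\Sigma-\Sigma_0-D\|_{\Sigma_0},\qquad
\rho_2=\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_2.
\]
After multiplication by $\|\Sigma_0\|_2$, these dominate $\|\Sigma-\Sigma_0\|_F$, $\|\off(\Sigma-\Sigma_0)\|_F$ and $\|\Sigma-\Sigma_0\|_2$ respectively, where $\off$ sets the diagonal to zero. We bound the posterior probability of
\[
\mathcal F(C,\varepsilon)=\{\max(\rho_{\off},\rho_2)>C\varepsilon\}\cup\{\rho_F>C(\varepsilon+\sqrt{p/n})\}.
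\]
The letters $C$ and $c$ denote positive constants that depend only on the fixed quantities in the assumptions. Their values may differ between occurrences.

\subsection{Assumptions}

\begin{assumption}[The truth]
\label{ass:truth}
$\Sigma_0=F_0F_0^\top+\Psi_0$, where $F_0$ has $q_0\in\{0,\dots,M\}$ columns, all non-zero, and $\Psi_0$ is diagonal with entries $\psi_{0,r}$ in a fixed interval $[\uc,\oc]\subset(0,\infty)$.
\end{assumption}

We set $d_0=\|F_0\|_0$, $S_0=S(F_0)$ and $L_0=\max(1,\|F_0\|_2)$.

\begin{assumption}[Prior on the variances]
\label{ass:psi}
The $\psi_r$ are i.i.d.\ and independent of $H$. Their density $g$ satisfies $g\le c_1$ everywhere and $g\ge c_0>0$ on $[\uc,2\oc]$.
\end{assumption}

Any fixed inverse-gamma density satisfies this for every $\uc,\oc$, so these bounds need not be known. The next two assumptions are alternatives.

\begin{assumption}[Untruncated prior]
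\label{ass:free}
The slab is $\N(0,\tau_0^2)$, $\lambda_i\sim\mathrm{IG}(a_\lambda,b_\lambda)$, and $1-\pi_0=p^{-1-u}$. The numbers $\alpha,\tau_0,a_\lambda,b_\lambda,u>0$ are fixed and arbitrary.
\end{assumption}

\begin{assumption}[Setting of \citealp{bb2026}]
\label{ass:bb}
\leavevmode
\begin{enumerate}
\item[(a)] $M=O(\log n)$, $p=O(Ms_0)$ and $Ms_0\log n=o(n)$.
\item[(b)] The slab is $\N(0,\tau_0^2)$ truncated to $[-B_0\tau_0,B_0\tau_0]$, with $\tau_0^2=1/(Ms_0)$. The $\lambda_i$ have a fixed inverse-gamma law truncated to $[\underline\lambda,\overline\lambda]$, where $0<\underline\lambda<1<\overline\lambda$. The numbers $\alpha>0$, $\pi_0\in(0,1)$ and $B_0>1$ are fixed. The prior is conditioned on every column having at most $s_0$ non-zero entries.
\item[(c)] $F_0$ has rank $q_0\ge1$ and at most $s_0$ non-zero entries per column. Its entries are bounded in absolute value by $(1-\delta)B_0\tau_0$ for a fixed $\delta\in(0,1)$. The eigenvalues of $\Sigma_0$ lie in $[\uc,\oc]$.
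\end{enumerate}
\end{assumption}

\begin{remark}
\citet{bb2026} formally require only a lower bound on the prior density of $\Psi$. The independence and the upper bound in Assumption~\ref{ass:psi} are additional. Both hold for the truncated inverse-gamma prior that they describe.
\end{remark}

\subsection{Three Lemmas}

The first lemma is what removes the cost of the unknown variances. Its bound is uniform in the shift $\mu$.

\begin{lemma}[Density of a shifted sum of squares]
\label{lem:newton}
Let $\mu\in\R^n$, and let $\psi\sim g$ and $\xi\sim\N_n(0,I)$ be independent. Then $\|\mu+\sqrt\psi\,\xi\|_2^2$ has a density bounded by $c_1/(n-2)$.
\end{lemma}

\begin{proof}
The density of $\mu+\sqrt\psi\,\xi$ at $y$ is at most
\[
c_1\int_0^\infty(2\pi\psi)^{-n/2}e^{-\|y-\mu\|_2^2/(2\psi)}\,d\psi
=c_1\frac{\Gamma(n/2-1)}{2\pi^{n/2}}\|y-\mu\|_2^{2-n}.
\]
By Newton's theorem \citep[Theorem~9.7]{lieb2001}, the average of $\|y-\mu\|_2^{2-n}$ over the sphere $\|y\|_2=v$ equals $\max(v,\|\mu\|_2)^{2-n}\le v^{2-n}$. That sphere has area $2\pi^{n/2}v^{n-1}/\Gamma(n/2)$. So the norm has density at most $2c_1v/(n-2)$ at $v$, and its square has density at most $c_1/(n-2)$.
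\end{proof}

The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Gaussian bounds]
\label{lem:gauss}
Let $Q_\Delta$ be the law of i.i.d.\ vectors $Z_1,\dots,Z_n\sim\N(0,I+\Delta)$. Put $t=\|\Delta\|_F$ and $\widehat\Delta=n^{-1}\sum_kZ_kZ_k^\top-I$. Let $W$ be symmetric with $\|W\|_F=1$.
\begin{enumerate}
\item[(i)] If $t\le1/4$, then $\int(dQ_0/dQ_\Delta)\,dQ_0$ and $\int(dQ_\Delta/dQ_0)^2\,dQ_0$ are at most $e^{nt^2}$.
\item[(ii)] $\int e^{\theta n\langle W,\widehat\Delta\rangle}dQ_0\le e^{2n\theta^2}$ for $|\theta|\le1/4$, and $Q_0(\langle W,\widehat\Delta\rangle\ge v)\le e^{-nv^2/8}$ for $0\le v\le1$.
\item[(iii)] If $\langle W,\Delta\rangle\ge t/2$, then $Q_\Delta(\langle W,\widehat\Delta\rangle\le t/4)\le e^{-n(t\wedge1)^2/512}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Directions of a quadratic map]
\label{lem:net}
Let $\Phi$ be a polynomial map of degree at most two from $\R^d$ to a Euclidean space. The set $\{\Phi(v)/\|\Phi(v)\|:\Phi(v)\ne0\}$ contains a $1/2$-net of itself with at most $e^{8d}$ points.
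\end{lemma}

\subsection{Main Results}

\begin{theorem}[Adaptive contraction]
\label{thm:main}
Let Assumptions~\ref{ass:truth}, \ref{ass:psi} and \ref{ass:free} hold, and put
\[
\varepsilon_n=\sqrt{\frac{(d_0+1)\log(npL_0)+\log M}{n}}.
\]
There are constants $C,c>0$ such that, whenever $\varepsilon_n\le c$,
\[
\E_0\,\Pi\Bigl(\max(\rho_{\off},\rho_2)>C\varepsilon_n\ \text{ or }\ \rho_F>C\bigl(\varepsilon_n+\sqrt{p/n}\bigr)\Bigm|Y\Bigr)\le Ce^{-n\varepsilon_n^2}.
\]
\end{theorem}

\begin{corollary}[Oracle inequality]
\label{cor:oracle}
Use the prior of Theorem~\ref{thm:main}, and let $\Sigma_0$ be any positive definite matrix. Let $\Sigma_*$ be any matrix of the form in Assumption~\ref{ass:truth}, with corresponding rate $\varepsilon_n^*$. If $\varepsilon=\varepsilon_n^*+\|\Sigma_*-\Sigma_0\|_{\Sigma_0}\le c$, then $\E_0\Pi(\mathcal F(C,\varepsilon)\mid Y)\le Ce^{-n\varepsilon^2}$.
\end{corollary}

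\begin{theorem}[Contraction for the truncated prior]
\label{thm:truncated}
Under Assumptions~\ref{ass:truth}, \ref{ass:psi} and \ref{ass:bb}, there is a constant $C$ such that, for all large $n$,
\[
\E_0\,\Pi\Bigl(\|\Sigma-\Sigma_0\|_F>C\sqrt{q_0s_0\log n/n}\Bigm|Y\Bigr)\le Cn^{-q_0s_0}.
\]
\end{theorem}

All three follow from a theorem that holds for any prior on the loadings.

\begin{theorem}[General contraction theorem]
\label{thm:general}
Let Assumptions~\ref{ass:truth} and \ref{ass:psi} hold. Let $H$ have any prior on matrices with $p$ rows and finitely many columns, all non-zero. For each $a\in(0,1]$ there are positive constants $A,C,c_\star$, depending only on $a,\uc,\oc,c_0,c_1$, with the following property. Take $b\ge A$, put $J(H)=a\kappa(H)+b|S(H)|$, and suppose that $x$ satisfies:
\begin{enumerate}
\item[(C1)] \textbf{Prior concentration:} $\Pi\bigl(S(H)\subseteq S_0,\ \|HH^\top-F_0F_0^\top\|_F\le\sqrt{x/n}\bigr)\ge e^{-x}$.
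\item[(C2)] \textbf{Prior complexity:} $\int e^{J(H)}d\Pi\le e^x$.
\item[(C3)] \textbf{Size:} $|S_0|\log n+\log(np)\le x$ and $x+\min(p,x/b)\log n\le c_\star n$.
\end{enumerate}
Then $\E_0\Pi(\mathcal F(C,\sqrt{x/n})\mid Y)\le Ce^{-x}$. Moreover, every event $B$ determined by $H$ satisfies
\begin{equation}
\label{eq:remaining}
\E_0\Pi(B\mid Y)\le2e^{-x}+e^{Cx}\int_Be^{J(H)/2}\,d\Pi.
\end{equation}
\end{theorem}

\subsection{Proof of the General Contraction Theorem}

We choose $c_\star$ last, and no other constant depends on it. By (C3), taking $c_\star$ small makes $x/n$ small and $n$ large.

\subsubsection{Step 1: Cancelling the inactive variables}

For a parameter $(H,\Psi)$, put $S=S(H)\cup S_0$ and $T=S\setminus S_0$. Let $\widetilde\Sigma$ be obtained from $\Sigma$ by replacing $\psi_r$ with $\psi_{0,r}$ for every $r\notin S$. Define
\[
\Delta=\Sigma_0^{-1/2}(\widetilde\Sigma-\Sigma_0)\Sigma_0^{-1/2},\qquad t=\|\Delta\|_F.
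\]
Let $R(\Sigma)$ be the likelihood ratio of the sample under $\Sigma$ against $\Sigma_0$. For $r\notin S_0$, let $Y^{(r)}\in\R^n$ collect the observations on variable $r$, and let $R_r(\psi)$ be its likelihood ratio under variance $\psi$ against $\psi_{0,r}$. Put
\[
m_r=\int R_r(\psi)g(\psi)\,d\psi,\qquad z_r=\frac{\|Y^{(r)}\|_2^2/\psi_{0,r}-n}{\sqrt n}.
\]
Under both $\Sigma$ and $\Sigma_0$, each variable outside $S$ is independent of all other variables. Hence
\begin{equation}
\label{eq:factor}
R(\Sigma)=R(\widetilde\Sigma)\prod_{r\notin S}R_r(\psi_r).
\end{equation}
In Bayes' formula, integrate out the $\psi_r$ with $r\notin S$, and divide the numerator and denominator by $\prod_{r\notin S_0}m_r$. For every event $B$ determined by $(H,\widetilde\Sigma)$, this gives
\begin{equation}
\label{eq:bayes}
\Pi(B\mid Y)=\frac{N(B)}{N(\Theta)},\qquad N(B)=\int_BR(\widetilde\Sigma)\prod_{r\in T}m_r^{-1}\,d\Pi,
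\end{equation}
where $\Theta$ is the whole parameter space. Below, Lemma~\ref{lem:gauss} is applied to $Z_k=\Sigma_0^{-1/2}Y_k$. For $r\notin S_0$ we have $z_r=\sqrt n\,\widehat\Delta_{rr}$ and $\Delta_{rr}=\widetilde\Sigma_{rr}/\psi_{0,r}-1$.

\subsubsection{Step 2: Lower bounds for the marginal likelihoods}

\paragraph{Step 2(a): The denominator.}
Let $I_r=[\psi_{0,r},\psi_{0,r}(1+n^{-1/2})]$. This interval lies in $[\uc,2\oc]$, so it has prior probability at least $c_0\uc/\sqrt n$. Let $\mathcal A$ be the intersection of the event in (C1) with $\{\psi_r\in I_r\text{ for all }r\in S_0\}$. By (C1) and (C3), $\Pi(\mathcal A)\ge e^{-Cx}$. On $\mathcal A$ the set $T$ is empty, and
\[
t\le\uc^{-1}\bigl(\sqrt{x/n}+\oc\sqrt{|S_0|/n}\bigr)\le C\sqrt{x/n}\le1/4.
\]
Jensen's inequality and Lemma~\ref{lem:gauss}(i) give
\[
\E_0N(\Theta)^{-1}\le\Pi(\mathcal A)^{-2}\int_{\mathcal A}\E_0R(\widetilde\Sigma)^{-1}\,d\Pi\le e^{Cx}.
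\]
By Markov's inequality, there is a constant $C_1$ such that $\mathcal E_0=\{N(\Theta)\ge e^{-C_1x}\}$ has $P_0$-probability at least $1-e^{-x}$.

\paragraph{Step 2(b): The factors $m_r$.}
For $0\le v\le n^{-1/2}$,
\[
\log R_r\bigl(\psi_{0,r}(1+v)\bigr)=-\frac n2\Bigl\{\log(1+v)-\frac v{1+v}\Bigr\}+\frac{\sqrt n\,z_rv}{2(1+v)}\ge-\frac14-\frac{|z_r|}2,
\]
because the term in braces is at most $v^2/2$. Integrating over $I_r$ gives
\begin{equation}
\label{eq:mr}
m_r^{-1}\le C\sqrt n\,e^{|z_r|}.
\end{equation}
Put $\nu=8/a$. The $z_r$ are independent under $P_0$, and $\E_0e^{\nu|z_r|}\le2e^{2\nu^2}$ by Lemma~\ref{lem:gauss}(ii). By Markov's inequality and \eqref{eq:kraft}, the event
\[
\mathcal E_1=\Bigl\{\nu\sum_{r\in T'}|z_r|\le|T'|\log(2e^{2\nu^2})+2\ell(|T'|)+x\ \text{ for all }T'\subseteq S_0^c\Bigr\}
\]
has probability at least $1-e^{-x}$. On $\mathcal E_1$, \eqref{eq:kappa} gives $2\sum_{r\in T}|z_r|\le C|T|+a\kappa(H)/2+x$ for every $H$. With \eqref{eq:mr}, this yields
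\begin{equation}
\label{eq:product}
\prod_{r\in T}m_r^{-1}\le(C\sqrt n)^{|T|}\,e^{a\kappa(H)/2+x}\prod_{r\in T}e^{-|z_r|}\qquad\text{on }\mathcal E_1.
\end{equation}

\subsubsection{Step 3: Sieve complement}

Let $B$ be determined by $H$. By \eqref{eq:product} and Fubini's theorem,
\begin{equation}
\label{eq:num}
\E_0[1_{\mathcal E_1}N(B)]\le e^x\int_B(C\sqrt n)^{|T|}e^{a\kappa(H)/2}\,\E_{\widetilde\Sigma}\prod_{r\in T}e^{-|z_r|}\,d\Pi.
\end{equation}
Fix $H$. Under $\widetilde\Sigma$ we may write $Y^{(r)}=XH_{r\cdot}^\top+\sqrt{\psi_r}\,\xi_r$ for $r\in T$, where the matrix $X$ and the vectors $\xi_r$ have independent standard normal entries. Condition on $X$ and draw the $\psi_r$ from their prior. The vectors $Y^{(r)}$, $r\in T$, are then independent. By Lemma~\ref{lem:newton}, each $z_r$ has a density bounded by $c_1\oc\sqrt n/(n-2)$. Hence
\[
\int\E_{\widetilde\Sigma}\prod_{r\in T}e^{-|z_r|}\,\Pi(d\Psi)\le(C/\sqrt n)^{|T|}.
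\]
The powers of $n$ in \eqref{eq:num} cancel. Since $|T|\le|S(H)|$, a large enough constant $A$ makes \eqref{eq:num} at most $e^x\int_Be^{J/2}d\Pi$. Together with \eqref{eq:bayes} and Step 2, this proves \eqref{eq:remaining}.

By (C2), $\int_{J>C_2x}e^{J/2}d\Pi\le e^{x-C_2x/2}$. So for a large constant $C_2\ge1$, the sieve $\Theta_n=\{J\le C_2x\}$ satisfies $\E_0\Pi(\Theta_n^c\mid Y)\le3e^{-x}$. On $\Theta_n$,
\begin{equation}
\label{eq:sieve}
|T|\le\kappa(H)\le C_2x/a,\qquad |T|\log n\le C_2\min(p,x/b)\log n\le C_2c_\star n.
\end{equation}

\subsubsection{Step 4: Entropy and tests}

Call the list of column supports of $H$ its pattern. By \eqref{eq:kraft}, the sum of $e^{-2\kappa}$ over all patterns is at most $\sum_{k\ge0}(2/3)^k=3$. Thus $\Theta_n$ contains at most $e^{Cx}$ patterns. For each of them, $\Delta$ is a polynomial of degree at most two in the non-zero entries of $H$ and the $\psi_r$, $r\in S$. The number of these variables is at most $2\kappa(H)+|S_0|\le Cx$.

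Lemma~\ref{lem:net} now gives a set $\mathcal W$ of at most $e^{Cx}$ symmetric matrices of unit Frobenius norm such that, for each parameter in $\Theta_n$ with $t>0$, some $W\in\mathcal W$ has $\langle W,\Delta\rangle\ge t/2$. By Lemma~\ref{lem:gauss}(ii), for a large constant $C_3$ the event
\[
\mathcal E_2=\bigl\{\langle W,\widehat\Delta\rangle\le C_3\sqrt{x/n}\ \text{ for all }W\in\mathcal W\bigr\}
\]
has $P_0$-probability at least $1-e^{-x}$.

Take $C_4\ge4C_3$ and $B=\Theta_n\cap\{t>C_4\sqrt{x/n}\}$. On $B$, Lemma~\ref{lem:gauss}(iii) gives
\[
P_{\widetilde\Sigma}(\mathcal E_2)\le e^{-C_4^2x/1024}e^{-nt^2/1024}+e^{-n/512}.
\]
We have $t^2\ge\sum_{r\in T}\{((HH^\top)_{rr}+\psi_r)/\psi_{0,r}-1\}^2$ and $g\le c_1$. For fixed $H$ it follows that
\[
\int e^{-nt^2/1024}\,\Pi(d\Psi)\le(C/\sqrt n)^{|T|}.
\]
Combining these bounds with \eqref{eq:product} and \eqref{eq:sieve},
\[
\E_0[1_{\mathcal E_1\cap\mathcal E_2}N(B)]
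\le e^{Cx}\int_Bn^{|T|/2}P_{\widetilde\Sigma}(\mathcal E_2)\,d\Pi
\le e^{Cx}\bigl(e^{-C_4^2x/1024}+e^{C_2c_\star n/2-n/512}\bigr).
\]
Here $C$ does not depend on $C_4$. Take $C_4$ large and $c_\star$ small. As $x\le c_\star n$, the right side is then at most $2e^{-(C_1+1)x}$. Adding the probabilities of $\mathcal E_0^c$, $\mathcal E_1^c$ and $\mathcal E_2^c$ and the posterior mass of $\Theta_n^c$, we get
\begin{equation}
\label{eq:active}
\E_0\Pi\bigl(t>C_4\sqrt{x/n}\mid Y\bigr)\le8e^{-x}.
\end{equation}

\subsubsection{Step 5: The remaining variances}

By \eqref{eq:factor}, given $H$ and $Y$, the $\psi_r$ with $r\notin S$ are independent with laws $\Pi_r(d\psi)=m_r^{-1}R_r(\psi)g(\psi)\,d\psi$. Put $w_r=\sqrt n\min(1,|\psi_r/\psi_{0,r}-1|)$. For $1\le y\le\sqrt n$, split according to whether $|z_r|>y/4$. By \eqref{eq:mr} and Lemma~\ref{lem:gauss}(ii)--(iii) in dimension one,
\[
\E_0\Pi_r(w_r\ge y)\le2e^{-y^2/128}+C\sqrt n\,e^{y/4}\int_{w_r\ge y}e^{-w_r^2/512}g(\psi_r)\,d\psi_r\le Ce^{-cy^2}.
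\]
The last step uses $\sqrt n\int e^{-w_r^2/1024}g(\psi_r)\,d\psi_r\le C$.

Hence, for a small constant $c'$, the variables $D_r=\int e^{c'w_r^2}d\Pi_r$, $r\notin S_0$, satisfy $\E_0D_r\le C$. They are at least one, do not depend on $H$, and are independent under $P_0$. By Markov's inequality, for all $v>0$,
\begin{align*}
\E_0\Pi\Bigl(\max_{r\notin S}w_r^2>v\Bigm|Y\Bigr)&\le e^{-c'v}\sum_{r\notin S_0}\E_0D_r\le Cp\,e^{-c'v},\\
\E_0\Pi\Bigl(\sum_{r\notin S}w_r^2>v\Bigm|Y\Bigr)&\le e^{-c'v}\prod_{r\notin S_0}\E_0D_r\le C^pe^{-c'v}.
\end{align*}
Since $x\ge\log p$, outside a set of expected posterior mass $2e^{-x}$ we have $\max_{r\notin S}w_r^2\le Cx<n$ and $\sum_{r\notin S}w_r^2\le C(p+x)$. In that case $|\psi_r/\psi_{0,r}-1|=w_r/\sqrt n$ for all $r\notin S$. The matrix $\Sigma-\widetilde\Sigma$ is diagonal and supported outside $S$, so
\[
\rho_{\off}\le t,\qquad \rho_2\le t+C\sqrt{x/n},\qquad \rho_F\le t+C\sqrt{(p+x)/n}.
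\]
With \eqref{eq:active}, this proves Theorem~\ref{thm:general}. \qed

\subsection{Proofs of the Main Results}

In both settings $d_0\le n$. Let $\omega=1/(3nL_0)$. Let $V_j$ be the set of vectors that have the same support as the $j$th column $f_{0,j}$ of $F_0$ and lie within $\omega$ of it in every coordinate. On the event of Lemma~\ref{lem:urn}(ii) with $q=q_0$, we have $S(H)=S_0$ and
\[
\|HH^\top-F_0F_0^\top\|_F\le3L_0\|H-F_0\|_F\le3L_0\sqrt{d_0}\,\omega\le n^{-1/2}.
\]
So that event is contained in the event of (C1).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a=\min(1,u/2)$, $b=A+a\log p$ and $x=C_5n\varepsilon_n^2$, where $C_5\ge4$ is a large constant.

\emph{Condition (C1).} The event $\lambda_1\in[L_0^2,2L_0^2]$ has probability at least $cL_0^{-2a_\lambda}$. Given such a $\lambda_1$, the requirement $\sqrt{\lambda_1}f_1^*\in V_j$ confines each non-zero coordinate of $f_1^*$ to a subinterval of $[-2,2]$ of length at least $\omega/L_0$. Also $\pi_0^p\ge(1-1/p)^p\ge1/4$. Therefore
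\[
\Pr(\sqrt{\lambda_1}f_1^*\in V_j)\ge cL_0^{-2a_\lambda}\bigl(cp^{-1-u}\omega/L_0\bigr)^{\|f_{0,j}\|_0}.
\]
As $q_0\le d_0\le n$, Lemma~\ref{lem:urn}(ii) bounds the probability in (C1) below by $e^{-Cn\varepsilon_n^2}$.

\emph{Condition (C2).} Since $\ell(k)\le k\log(ep)$, we have $J(H)\le(1+A+u\log p)\sum_{j\le K}\|f_j^*\|_0$. Given $K$, the atoms are independent, and each contributes an expected factor at most
\[
(1+p^{-1-u}e^{1+A}p^u)^p\le\exp(e^{1+A})=:\zeta.
\]
Lemma~\ref{lem:urn}(i) gives $\int e^Jd\Pi\le\zeta(eM)^{\alpha\zeta}\le e^x$.

\emph{Condition (C3).} The first inequality holds because $|S_0|\le d_0$. Treating $p\le\sqrt n$ and $p>\sqrt n$ separately gives $\min(p,x/b)\log n\le\max(\sqrt n\log n,2x/a)$. Since $\varepsilon_n^2\ge1/n$, the second inequality holds once $\varepsilon_n$ is below a small constant.

Theorem~\ref{thm:general} now gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
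The preceding verification applies to the truth $\Sigma_*$ with $x=C_5n\varepsilon^2$. Let $\mathcal F_*$ be the resulting exceptional event, defined through the losses relative to $\Sigma_*$. Then $\E_{\Sigma_*}\Pi(\mathcal F_*\mid Y)\le Ce^{-4n\varepsilon^2}$.

For $\varepsilon\le1/8$ we have $\frac78\Sigma_0\preceq\Sigma_*\preceq\frac98\Sigma_0$. So each loss relative to $\Sigma_0$ is at most $\varepsilon$ plus $9/8$ times the same loss relative to $\Sigma_*$. Hence $\mathcal F(C,\varepsilon)\subseteq\mathcal F_*$ for large $C$. Moreover $\|\Sigma_0-\Sigma_*\|_{\Sigma_*}\le8\varepsilon/7$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss}(i) give
\[
\E_0\Pi(\mathcal F_*\mid Y)\le e^{n(8\varepsilon/7)^2/2}\bigl(Ce^{-4n\varepsilon^2}\bigr)^{1/2}\le Ce^{-n\varepsilon^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truncated}]
Take $a=1$, $b=A$ and $x=C_6q_0s_0\log n$, with $C_6\ge1$ large. Assumption~\ref{ass:bb}(a) gives (C3) for large $n$. It also shows that $p$ and $Ms_0$ are $O(s_0\log n)$.

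\emph{Condition (C1).} The event of Lemma~\ref{lem:urn}(ii) involves only $s_0$-sparse columns, so conditioning can only increase its probability. For $\lambda_1\in[1,\overline\lambda]$, the coordinates of $f_{0,j}/\sqrt{\lambda_1}$ lie in the support of the slab. The slab density is bounded below there by a constant, and $\omega\le\tau_0$. Thus
\[
\Pr(\sqrt{\lambda_1}f_1^*\in V_j)\ge c\,\pi_0^p(c\omega)^{s_0}.
\]
Since $L_0$ is bounded, the probability in (C1) is at least $\exp\{-Cq_0(p+s_0\log n)\}\ge e^{-x}$.

\emph{Condition (C2).} We show that
\begin{equation}
\label{eq:bbmoment}
\int e^Jd\Pi\le e^{CMs_0}.
\end{equation}
As $A|S(H)|\le Ap\le CMs_0$, it suffices to treat $e^\kappa$. Let $\vartheta=G_0(\|f\|_0\le s_0)$. For $s_0\le p$ we have $\vartheta\le e^{\ell(s_0)}\pi_0^{p-s_0}$. So there is a constant $C_7\ge1$ such that $\vartheta\le e^{-\ell(s_0)}$ whenever $p>C_7s_0$.

If $p\le C_7s_0$, then $\kappa\le Mp\le C_7Ms_0$. Otherwise, put $\zeta=e^{\ell(s_0)}\le e^p$. By \eqref{eq:eppf}, the conditioned prior is again a P\'olya urn, with concentration $\alpha\vartheta$. Lemma~\ref{lem:urn}(i) gives $\int e^\kappa d\Pi\le\E\zeta^K\le e^p(eM)^\alpha$. This proves \eqref{eq:bbmoment}.

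Theorem~\ref{thm:general} applies. The claim follows from $\|\Sigma-\Sigma_0\|_F\le\oc\,\rho_F$ and $p\le Cx$.
\end{proof}

\begin{remark}
One could instead impose the sparsity restriction on $G_0$ and leave $\alpha$ unchanged. The same proof, with the crude bound $\kappa\le CMs_0\log(eM)$, then gives the rate $\sqrt{\{q_0\log n+M\log(eM)\}s_0/n}$.
\end{remark}

\section{Optimality of the Rates}
\label{sec:optimal}

In this section $\uc=1$, $\oc=2$, and $\gamma\in(0,1)$ is fixed.

\subsection{Minimax Optimality}

Let $\mathcal C(q,s)$ consist of the matrices $FF^\top+\Psi$ for which $F\in\R^{p\times q}$ has $s$-sparse columns, $\|F\|_2\le2$, and all $\psi_r\in[1,2]$. Their eigenvalues lie in $[1,6]$, so the relative and ordinary losses are equivalent. The following bound uses a standard Fano argument. See \citet{cai2015} for related bounds with $\Psi=I$.

\begin{proposition}
\label{prop:minimax}
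Let $p\ge n^\gamma$, $2\le s\le p^{1-\gamma}$, $1\le q\le p/2$ and $\varepsilon^2=qs\log(np)/n\le1$. For large $n$, the minimax risks over $\mathcal C(q,s)$ in the losses $\rho_{\off}$, $\rho_F$ and $\rho_2$ are at least $c\varepsilon$, $c(\varepsilon+\sqrt{p/n})$ and $c\varepsilon/\sqrt q$, respectively.
\end{proposition}

\begin{proof}
Within the class, the Kullback--Leibler divergence between two sample laws is at most $n\|\Sigma-\Sigma'\|_F^2/2$.

Choose $s-1$ disjoint groups of $m=\lfloor(p-q)/(s-1)\rfloor$ rows among the last $p-q$. Then $\log m\ge c\log(np)$. Let $\Psi=I$ and $F=\binom{I_q}{\beta V}$, where each column of $V$ has a single one in each group and zeros elsewhere. Such matrices correspond to words of length $k=q(s-1)$ over $m$ letters. A Hamming ball of radius $k/2$ has at most $2^km^{k/2}$ words. Greedy selection therefore gives at least $(m/4)^{k/2}$ words at mutual distance greater than $k/2$.

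Take $\beta^2=\eta\log m/n$ with $\eta\le1$, so that $\|F\|_2\le\sqrt2$. For two selected words, the off-diagonal blocks $\beta V$ of $\Sigma$ differ by at least $\beta\sqrt k$ in Frobenius norm, and hence by at least $\beta\sqrt{k/q}$ in operator norm. Also $\|\Sigma-\Sigma'\|_F\le4\beta\sqrt k$, so the divergences are at most $8\eta k\log m$. For small $\eta$, Fano's inequality gives all the claims apart from the term $\sqrt{p/n}$.

For that term, take $F=0$ and $\psi_r\in\{1,1+\eta/\sqrt n\}$. The Varshamov--Gilbert lemma \citep[Lemma~2.9]{tsybakov2009} gives $2^{p/8}$ such matrices, any two of which differ in at least $p/8$ entries. The divergences are at most $\eta^2p/2$, and Fano's inequality applies again.
\end{proof}

In this regime, Theorem~\ref{thm:main} is therefore rate optimal in both Frobenius losses for every $M$ with $q\le M\le(np)^{qs}$. It is also optimal in operator norm when $q$ is bounded.

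\subsection{Sharpness for the Truncated Prior}

\begin{theorem}[The rate of Theorem~\ref{thm:truncated} is attained]
\label{thm:sharp}
Let Assumptions~\ref{ass:psi} and \ref{ass:bb}(a)--(b) hold. Suppose that $q_0\le M=o(q_0\log n)$, $2\le s_0\le n^{1-\gamma}$, $q_0s_0\le p$ and $q_0s_0\to\infty$. Then there are truths satisfying Assumptions~\ref{ass:truth} and \ref{ass:bb}(c), and a constant $c>0$, for which
\[
\E_0\Pi\bigl(\|\Sigma-\Sigma_0\|_F\le c\sqrt{q_0s_0\log n/n}\mid Y\bigr)\to0.
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor s_0/2\rfloor\ge s_0/3$ and $x=\eta q_0s_0\log n$, where $\eta\in(0,1)$ is chosen below. Take $\Psi_0=I$. Let the columns of $F_0$ be $\beta$ times the indicators of $q_0$ disjoint blocks of size $2m$, where
\[
\|\Sigma_0-I\|_F^2=4q_0m^2\beta^4=x/(2n).
\]
For large $n$, $\beta^2/\tau_0^2\le2M\sqrt{s_0\log n/n}\le n^{-\gamma/3}$, and the assumptions on the truth hold.

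Split each block into two halves. The pairs of rows joining the two halves of a block form $m$ disjoint perfect matchings. Combining the blocks gives $m$ disjoint matchings of $q_0m$ pairs each. Call a pair $(r,r')$ good if $|(HH^\top)_{rr'}-\beta^2|\le\beta^2/2$. Let $B$ be the event that at least half of the pairs in some matching are good. Outside $B$,
\[
\|\Sigma-\Sigma_0\|_F^2>q_0m^2\beta^4/4=x/(32n).
\]
It therefore suffices to show that $\E_0\Pi(B\mid Y)\to0$.

Condition the prior on the partition, on $\Lambda$ and on the supports. The non-zero entries of $H$ are then independent, with densities at most $C/\tau_0$. A pair can be good only if $H_{rj}$ and $H_{r'j}$ are both non-zero for some $j$. Fix such a $j$. Either $|H_{rj}|\le\beta$, or, given the other entries, a good pair confines $H_{r'j}$ to an interval of length at most $\beta$. So a pair is good with probability at most $C\beta/\tau_0\le Cn^{-\gamma/6}$, independently within a matching. For large $n$, the conditional probability of $B$ is thus at most
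\[
m\,2^{q_0m}(Cn^{-\gamma/6})^{q_0m/2}\le n^{-\gamma q_0s_0/50}.
\]
The function $J$, with $a=1$ and $b=A$, depends only on the conditioning variables. By \eqref{eq:bbmoment} and $Ms_0=o(x)$, we obtain $\int_Be^{J/2}d\Pi\le e^xn^{-\gamma q_0s_0/50}$.

Now apply Theorem~\ref{thm:general} to the truth $I$, which has no factors. Condition (C1) holds because $H$ is empty with probability at least $(eM)^{-\alpha}\pi_0^p\ge e^{-x}$. Condition (C2) follows from \eqref{eq:bbmoment}, and (C3) from $q_0s_0\to\infty$ and Assumption~\ref{ass:bb}(a). The constant in \eqref{eq:remaining} does not depend on $\eta$. So for small $\eta$ we get $\E_I\Pi(B\mid Y)\le3e^{-x}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss}(i), $\E_0\Pi(B\mid Y)\le e^{x/4}(3e^{-x})^{1/2}\to0$.
\end{proof}

\section{Rank Consistency: An Extension and a Counterexample}
\label{sec:rank}

The number of factors is $\rank(F\Lambda F^\top)=\rank H$.

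\subsection{Underfitting with Unknown Variances}

\citet{bb2026} exclude underfitting when $\Psi$ is known. The off-diagonal bound allows $\Psi$ to be unknown, provided the factors are visible off the diagonal.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that for some $\mathcal I\subset\{1,\dots,p\}$ the $q_0$th singular value of the block $(\Sigma_0)_{\mathcal I,\mathcal I^c}$ exceeds $C\|\Sigma_0\|_2\varepsilon_n$. Then $\E_0\Pi(\rank H<q_0\mid Y)\le Ce^{-n\varepsilon_n^2}$.
\end{corollary}

\begin{proof}
The block $\Sigma_{\mathcal I,\mathcal I^c}$ is a submatrix of $HH^\top$. If $\rank H<q_0$, Weyl's inequality gives $\|\off(\Sigma-\Sigma_0)\|_F>C\|\Sigma_0\|_2\varepsilon_n$, so that $\rho_{\off}>C\varepsilon_n$.
\end{proof}

\subsection{Overfitting: A Counterexample}

Conjecture~9.4 of \citet{bb2026} asserts that $\Pi(\rank H>q_0\mid Y)\to0$ in probability under Assumption~\ref{ass:bb}, when $\Psi$ is fixed at $\Psi_0$.

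\begin{theorem}[Overfitting]
\label{thm:overfit}
Let $p=s_0=35$, $\uc=1$ and $\oc=2$, and fix any $M\ge5$. Use the prior of Assumption~\ref{ass:bb}(b), with $\Psi=\Psi_0=I$. There is a fixed $F_0$ of rank $q_0=4$, satisfying Assumption~\ref{ass:bb}(c), such that
\[
\Pi(\rank H>4\mid Y)=1-O_{P_0}(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
\emph{The truth.} Let $D$ be the $5\times5$ matrix with columns $e_i-e_{i+1}$, indices taken modulo $5$. Then $Q=DD^\top$ is the Laplacian of the five-cycle and has rank four. Write $Q=Q_1Q_1^\top$ with $Q_1\in\R^{5\times4}$. Let $P=I_5\otimes\mathbf 1_7$, so that multiplication by $P$ repeats each row seven times. Put $F_0=\beta PQ_1$, with a fixed $\beta>0$ small enough that $\beta<\tau_0$ and Assumption~\ref{ass:bb}(c) holds.

Let $t=\|HH^\top-F_0F_0^\top\|_F$. We show that, for all small $v>0$,
\begin{equation}
\label{eq:smallball}
\Pi(t\le v)\ge cv^{70},\qquad \Pi(t\le v,\ \rank H\le4)\le Cv^{71}.
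\end{equation}

\emph{Five columns.} The matrix $\beta PD$ is also a factor of $F_0F_0^\top$, and it has $70$ non-zero entries. Apply Lemma~\ref{lem:urn}(ii) with $q=5$, taking $V_j$ to be the vectors that have the support of its $j$th column and lie within $cv$ of that column coordinatewise. This gives the first bound.

\emph{Every four-column factor has at least $77$ non-zero entries.} For $O\in\mathrm O(4)$, the columns of $Q_1O$ are non-zero and sum to zero coordinatewise, in the sense that $\mathbf 1_5^\top Q_1O=0$. So each has at least two non-zero entries, and a column with exactly two is a multiple of some $e_i-e_j$. Furthermore, $(Q_1O)^\top Q^+(Q_1O)=I_4$, where $Q^+$ is the pseudoinverse.

The matrix $5Q^+$ is circulant with first row $(2,0,-1,-1,0)$. Hence
\[
5Q^+(e_1-e_2)=(2,-2,-1,0,1)^\top,\qquad 5Q^+(e_1-e_3)=(3,0,-3,-1,1)^\top.
\]
Each of these vectors has five distinct entries. By the symmetry of the cycle, $(e_k-e_l)^\top Q^+(e_i-e_j)\ne0$ whenever $i\ne j$ and $k\ne l$. So at most one column of $Q_1O$ has exactly two non-zero entries, and $\|F_0O\|_0\ge7(2+3+3+3)=77$. By compactness of $\mathrm O(4)$, the $77$th largest absolute entry of $F_0O$ is bounded below by a positive constant.

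\emph{The second bound.} Condition on the partition, on $\Lambda$ and on the supports. The non-zero entries of $H$ are independent with uniformly bounded densities. If five of them lie in distinct rows and distinct columns, then $\rank H\ge5$ almost surely. Otherwise, by K\"onig's theorem, some $i$ rows and $j$ columns with $i+j\le4$ cover all of them.

Delete those $i$ variables. The remaining principal submatrix of $HH^\top$ has rank at most $j$. That of $F_0F_0^\top$ still contains $\beta^2Q$ as a principal submatrix. For small $v$, the event $t\le v$ thus requires $j=4$ and $i=0$, so $H$ has exactly four columns.

For matrices $H$ and $F_0$ with four columns, Lemma~5.4 of \citet{tu2016} states that
\[
\min_{O\in\mathrm O(4)}\|H-F_0O\|_F^2\le\frac{\|HH^\top-F_0F_0^\top\|_F^2}{2(\sqrt2-1)\sigma_4(F_0)^2},
\]
where $\sigma_4$ is the fourth singular value. So on $\{t\le v\}$ the matrix $H$ is within $Cv$ of some $F_0O$, and for small $v$ it has at least $77$ non-zero entries. The compact six-dimensional manifold $\mathrm O(4)$ is covered by $Cv^{-6}$ balls of radius $v$. Each ball confines $H$ to a set of conditional probability at most $Cv^{77}$. This proves \eqref{eq:smallball}. After enlarging $C$, its second bound holds for all $v>0$.

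\emph{The posterior.} Let $\widehat\Sigma=n^{-1}\sum_kY_kY_k^\top$ and $\xi_n=\sqrt n\|\widehat\Sigma-\Sigma_0\|_F=O_{P_0}(1)$. The log-likelihood ratio is
\[
\log R(\Sigma)=-n\,\mathrm{KL}\bigl(\N(0,\Sigma_0)\,\|\,\N(0,\Sigma)\bigr)-\frac n2\langle\widehat\Sigma-\Sigma_0,\Sigma^{-1}-\Sigma_0^{-1}\rangle.
\]
On the support of the prior, the eigenvalues of $\Sigma$ lie in a fixed interval $[1,C]$. There the divergence lies between $ct^2$ and $Ct^2$, and the last term is at most $\sqrt n\,\xi_nt/2$ in absolute value. Hence
\[
-Cnt^2-C\xi_n^2\le\log R(\Sigma)\le-cnt^2+C\xi_n^2.
\]
By \eqref{eq:smallball},
\[
\Pi(\rank H\le4\mid Y)\le Ce^{C\xi_n^2}\,\frac{\int_{\rank H\le4}e^{-cnt^2}d\Pi}{\Pi(t\le n^{-1/2})}\le Ce^{C\xi_n^2}\,\frac{n^{-71/2}}{n^{-35}}=O_{P_0}(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection*{Theoretical findings}

With spike mass $1-p^{-1-u}$, the Dirichlet process factor model estimates the covariance adaptively in high dimension, with ordinary inverse-gamma priors on all $p$ variances and no truncation. A large dictionary has almost no statistical cost. Accurate covariance estimation does not, however, make the posterior rank reliable. The prior favours factorisations with few non-zero entries, and these can have too many columns.

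\subsection*{Limitations}

We assume Gaussian data, a fixed concentration parameter, and idiosyncratic variances in a fixed compact interval. Minimax optimality is proved in the regime of Proposition~\ref{prop:minimax}, and in operator norm only for a bounded number of factors. Outside that regime, the factor $\log(np)$ may be larger than necessary. Theorem~\ref{thm:sharp} concerns the truncated posterior and is not a lower bound for all procedures.

\subsection*{Future work}

Theorem~\ref{thm:general} uses the loading prior only through (C1) and (C2), so it can be applied to other priors with exact zeros. It would also be useful to characterise the truths at which the posterior rank is consistent when $p$ grows.

\appendix
\section{Proofs of the Auxiliary Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $\delta_i$ be the eigenvalues of $\Delta$. The two integrals in (i) equal
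\[
\prod_i\Bigl(1+\frac{\delta_i^2}{1+2\delta_i}\Bigr)^{n/2}\qquad\text{and}\qquad\prod_i(1-\delta_i^2)^{-n/2}.
\]
Both are at most $e^{nt^2}$ when all $|\delta_i|\le1/4$.

For (ii), diagonalise $W$ and use $-\frac12\log(1-2y)-y\le2y^2$ for $|y|\le1/4$. The tail bound follows on taking $\theta=v/4$.

For (iii), under $Q_\Delta$ the variable $\langle W,\widehat\Delta-\Delta\rangle$ has the law of $\langle W',\widehat\Delta\rangle$ under $Q_0$, where $W'=(I+\Delta)^{1/2}W(I+\Delta)^{1/2}$. The event in (iii) forces this variable to be at most $-t/4$. Since $\|W'\|_F\le1+t$ and $t/\{4(1+t)\}\ge(t\wedge1)/8$, part (ii) applied to $-W'/\|W'\|_F$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

The case $d=0$ is trivial. Otherwise we use the theorem of \citet{warren1968}: any $m\ge d$ real polynomials of degree at most two in $d$ variables realise at most $(8em/d)^d$ sign vectors in $\{-1,1\}^m$.

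Take $k$ points of the set at mutual distance greater than $1/2$. The angle between any two is at least $1/2$. So a standard Gaussian linear functional gives them opposite signs with probability at least $1/(2\pi)$. Draw $m=d+\lceil4\pi\log k\rceil$ independent functionals. Since $\binom k2e^{-m/(2\pi)}<1$, some realisation gives the $k$ points distinct sign vectors in $\{-1,1\}^m$.

Composing these functionals with $\Phi$ and applying Warren's theorem gives $k\le(8em/d)^d$. With $y=(\log k)/d$, this implies $e^y\le8e(2+4\pi y)$, which forces $y<8$. A maximal separated subset is therefore a $1/2$-net with at most $e^{8d}$ points. \qed

\end{document}
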